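\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{mechanism}{Mechanism}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{From Envy-Free Transport to Constant-Ratio Mechanisms for the\\ $m$-Capacitated Facility Location Problem with Bayesian Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Social Cost of the $m$-Capacitated Facility Location Problem ($m$-CFLP) when the agents' positions are independent and have known laws with finite first moments.
Auricchio, Zhang, and Zhang proved that, on the line, their Extended Ranking Mechanisms have a finite limit Bayesian approximation ratio. That limit depends on the prior and the capacities, and it can be arbitrarily large already for $m=2$.
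We replace it by a universal constant.
For every number of agents, every $m$, all capacities, and every $\varepsilon>0$, we construct a Bayesian truthful mechanism without money whose expected cost is at most $2+\sqrt2$ times the expected optimum, plus $\varepsilon$.
The result holds in every Polish metric space, and the mechanism is deterministic if there are at least two agents and the priors are atomless.
For i.i.d.\ agents, a randomized mechanism that is truthful in dominant strategies attains the same factor, up to an additive error that vanishes as the number of agents grows.
Both results follow from a theorem on metric transport: a plan with finitely many destinations can be made envy-free, with the same marginals, at a cost factor of $2+\sqrt2$ and an arbitrarily small additive loss.
Finally, we consider the best limit ratio that can be guaranteed on the line for all smooth priors and all capacities.
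For Bayesian truthful mechanisms it lies between $3$ and $2+\sqrt2$ for every $m\ge2$, and it equals $3$ for $m=2$.
For deterministic dominant-strategy mechanisms it is exactly $2^m-1$.
\end{abstract}

\section{Introduction}

Mechanism Design asks how well a social objective can be optimized when the input is held by agents who may lie about it.
Facility location has been the standard test case for this question in the absence of money since the work of Procaccia and Tennenholtz \cite{PT13}.
In the $m$-Capacitated Facility Location Problem ($m$-CFLP), the designer places $m$ facilities and assigns each of $n$ agents to one of them, subject to a limit on the number of agents per facility \cite{ACLLW20}.
Capacities put the agents in competition for seats, and the worst-case guarantees are poor.
For example, with equal capacities and no spare capacity, every deterministic, anonymous, and truthful mechanism on the line has a ratio that is linear in $n$ \cite{AWZ24}.

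Auricchio, Zhang, and Zhang \cite{AZZ} proposed to evaluate mechanisms in expectation, on positions drawn independently from a known law $\mu$.
They introduced the Extended Ranking Mechanisms (ERMs), which place the facilities at fixed quantiles of the reports.
Their main theorem \cite[Theorem 3]{AZZ} states that the Bayesian approximation ratio of a feasible ERM with interior quantiles converges, as $n\to\infty$, to a quotient of two Wasserstein distances.
The limit is finite, but it is not bounded.
When there is no spare capacity, a feasible ERM must put all the facilities at one point.
Its limit ratio is then at least $m$ for a uniform prior and equal capacities, and it is arbitrarily large for clustered priors (Example~\ref{ex:erm}).

In this paper we show that this loss is avoidable.
Under the notion of Bayesian truthfulness adopted in \cite{AZZ}, truthfulness costs at most a constant factor, whatever the prior, the capacities, and the numbers of agents and facilities.

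\subsection{Our Contribution and Structure of the Paper}

Throughout, $K:=2+\sqrt2<3.42$. All our results concern the Social Cost and known priors with finite first moments.

Section~\ref{sec:mech} introduces two mechanisms in which each agent chooses from a finite menu of lotteries, and proves that they are truthful in the appropriate senses.

Section~\ref{sec:analysis} contains the analysis.
We first prove that a metric transport plan with finitely many destinations can be implemented by such a menu, at a cost factor of $K$ and an arbitrarily small additive loss (Theorem~\ref{thm:ef}).
Our main result, Theorem~\ref{thm:main}, follows.
For independent agents in a Polish space and every $\varepsilon>0$, there is a Bayesian truthful mechanism $f$ with
\[
\EE[SC_f]\le(2+\sqrt2)\,\EE[SC_{opt}]+\varepsilon .
\]
This bound holds for every $n$, and it requires neither densities nor identical priors.
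If $n\ge2$ and the priors are atomless, as in \cite{AZZ}, then $f$ is deterministic.
ERMs are truthful in dominant strategies, which is a stronger property.
For i.i.d.\ agents, Theorem~\ref{thm:tie} obtains the factor $K$ with a randomized mechanism that is truthful in expectation in dominant strategies.
The additive error tends to zero with $n$ and does not depend on $m$ or on the capacities.

Section~\ref{sec:opt} returns to the exact setting of \cite{AZZ}: i.i.d.\ agents on the line, smooth priors, capacities proportional to $n$, and $n\to\infty$.
Table~\ref{tab} lists the best limit ratio that each class of mechanisms can guarantee over all priors and capacities.
The lower bounds apply to all the mechanisms in a class, however they choose the positions of the facilities.
In particular, no constant independent of $m$ is possible for mechanisms that are both deterministic and truthful in dominant strategies.

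\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Class of mechanisms & $m=2$ & $m\ge3$\\\hline
ERMs \cite{AZZ} & $\infty$ & $\infty$\\
Deterministic, dominant strategies & $3$ & $2^m-1$\\
Randomized, dominant strategies (in expectation) & $3$ & in $[3,\,2+\sqrt2]$\\
Bayesian truthful, deterministic or randomized & $3$ & in $[3,\,2+\sqrt2]$
\end{tabular}
\caption{Best guaranteed limit Bayesian approximation ratio on the line (Corollary~\ref{cor:table}).}
\label{tab}
\end{table}

\subsection{Related Work}

The mechanism design model for the $m$-CFLP is due to Aziz et al.\ \cite{ACLLW20}, and its worst-case theory was developed in \cite{Walsh22,AWZ24}.
The closest work to ours is \cite{AZZ}.
Its Bayesian analysis has been carried over to uncapacitated facilities \cite{AZ24a} and to facilities that cannot serve everyone \cite{AZ24b}.
We know of no earlier bound for the $m$-CFLP that is uniform over priors and capacities, and of no earlier Bayesian lower bound that covers all truthful mechanisms for it.

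Our first mechanism runs an algorithm on surrogate types that have the same law as the true ones.
This architecture is due to Hartline and Lucier \cite{HL10}, Hartline, Kleinberg, and Malekian \cite{HKM11}, and Bei and Huang \cite{BH11}, who use payments to make the choice of a surrogate truthful.
Theorem~\ref{thm:ef} is our substitute for these payments.
Menus of lotteries are a classical tool in allocation without money \cite{HZ79,AS16}, and the trade-off between envy and efficiency has been studied through optimal transport in \cite{YK22}.
To remove randomness we use the jointly controlled lotteries of Aumann and Maschler \cite{AM95}; see \cite{CHLS19} for general purification results.

Our second mechanism keeps the set of free seats uniformly distributed.
This idea is taken from the Fair-Bias algorithm of Gupta et al.\ \cite{GGPW19} for stochastic online matching, a problem for which constant competitive ratios have recently been proved \cite{FK26,FMV26}.
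That line of work has fixed servers and is not concerned with incentives.

For facilities with fixed positions, the exponential behaviour of the greedy assignment, or Serial Dictatorship, is known \cite{KP93,CFFHT}.
Our upper bound of $2^m-1$ is an application of that analysis.
Our lower bounds borrow the exponentially spaced instance of \cite{KP93} and the agent near a midpoint of \cite[Theorem 6]{AWZ24}.
What is new is that they hold in expectation, against all mechanisms of the class, with the positions left free.

\section{Preliminaries}

\paragraph{The $m$-Capacitated Facility Location Problem.}
Let $(\XX,d)$ be a Polish metric space; the case of \cite{AZZ} is $\XX=\RR$.
The agents have positions $\vec x\in\XX^n$, and the facilities have positive integer capacities $c_1,\dots,c_m$ with $\sum_jc_j\ge n$.
An \emph{outcome} consists of positions $\vec y\in\XX^m$ and an assignment $\Gamma:[n]\to[m]$ with $|\Gamma^{-1}(j)|\le c_j$.
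Agent $i$ is served at $z_i:=y_{\Gamma(i)}$ and incurs the cost $d(x_i,z_i)$.
The Social Cost is $SC=\frac1n\sum_id(x_i,z_i)$, and $SC_{opt}(\vec x)$ is its infimum over all outcomes.

An \emph{algorithm} is a Borel map from profiles to outcomes.
For each $\eta>0$ there is an algorithm with cost at most $SC_{opt}+\eta$ on every profile.
Indeed, it suffices to list the outcomes whose positions lie in a countable dense set and to return the first one that meets the bound.

\paragraph{Mechanism Design.}
A mechanism $f$ is a possibly randomized algorithm applied to the agents' reports. It makes no payments.
We write $z_i^f(\vec x)$ for the point at which it serves agent $i$.
It is \emph{truthful in expectation} if
\[
\EE\, d\big(x,z_i^f(x,\vec x_{-i})\big)\le\EE\, d\big(x,z_i^f(x',\vec x_{-i})\big)\qquad\text{for all } i,\ x,\ x',\ \vec x_{-i},
\]
where the expectation is over its coins.
A deterministic mechanism with this property is called \emph{truthful}.
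Both are dominant-strategy notions.

\paragraph{Bayesian Mechanism Design.}
The positions are independent random variables $X_i\sim\mu_i$.
As in \cite[Eq.~(1)]{AZZ}, $f$ is \emph{Bayesian truthful} if, for all $i$ and all $x,x'\in\XX$,
\[
\EE\, d\big(x,z_i^f(x,\vec X_{-i})\big)\le\EE\, d\big(x,z_i^f(x',\vec X_{-i})\big).
\]
When $\EE[SC_{opt}]>0$, the \emph{Bayesian approximation ratio} of $f$ is $B^{(n)}(f):=\EE[SC_f]/\EE[SC_{opt}]$.
The denominator is positive, for instance, if $n>m$ and the priors are atomless.

\paragraph{Basic Notions on Optimal Transport.}
Let $\mathcal P_1(\XX)$ be the set of Borel probability measures with finite first moment.
It is a metric space under the Wasserstein distance $W_1(\alpha,\beta)=\min\EE\, d(X,Y)$, where the minimum is over the couplings of $\alpha$ and $\beta$ \cite{Villani}.
The map $x\mapsto\delta_x$ is an isometry, and
\begin{equation}\label{eq:dirac}
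W_1(\delta_x,\beta)=\int d(x,z)\,d\beta(z).
\end{equation}
If $X\sim\mu\in\mathcal P_1(\XX)$ and $\eta>0$, there is a Borel map $b:\XX\to\XX$ with finite range such that $\EE\, d(X,b(X))\le\eta$.
One may take the nearest point in a long enough initial segment of a dense sequence.

Let $\hat\mu_k$ be the empirical measure of $k$ independent samples from $\mu$.
Applying the law of large numbers to $b(X)$ shows that $\EE W_1(\hat\mu_k,\mu)\to0$. Hence
\[
\omega_n(\mu):=\frac1n\sum_{k=1}^n\EE W_1(\hat\mu_k,\mu)\longrightarrow0 .
\]
On the line, $\EE W_1(\hat\mu_k,\mu)\le J(\mu)/\sqrt k$ with $J(\mu)=\int\sqrt{F_\mu(1-F_\mu)}\,dx$ \cite{BL19}. Thus $\omega_n(\mu)\le2J(\mu)/\sqrt n$.

\paragraph{Basic Assumptions.}
We always assume that $\mu_i\in\mathcal P_1(\XX)$ and that the designer knows the priors.

By the \emph{limit regime} we mean the following setting of \cite{AZZ}.
The agents are i.i.d.\ on $\RR$ with a \emph{smooth} law $\mu$: its support is an interval, and it has a differentiable density that is positive in the interior of the support.
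The capacities are $c_j=nq_j$ for a fixed rational \emph{percentage capacity vector} (p.c.v.) $\vec q\in(0,1)^m$ with $\sum_jq_j\ge1$.
The number $n$ tends to infinity along the multiples of a common denominator $N$ of the $q_j$.

Call a probability measure $\nu=\sum_j\nu_j\delta_{y_j}$ \emph{admissible} if $\nu_j\le q_j$ for all $j$, and let $V(\mu,\vec q)$ be the infimum of $W_1(\mu,\nu)$ over the admissible $\nu$.
Every outcome induces an admissible $\nu$ with $W_1(\hat\mu_n,\nu)\le SC$.
Conversely, by the integrality of the transportation polytope, every admissible $\nu$ yields an assignment to the same positions with $SC\le W_1(\hat\mu_n,\nu)$.
So $SC_{opt}=V(\hat\mu_n,\vec q)$, which is \cite[Lemma 1]{AZZ}, and the triangle inequality gives
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\EE[SC_{opt}]=V(\mu,\vec q)>0 .
\end{equation}
For positivity, choose $r>0$ such that every interval of length $2r$ has mass at most $\frac1{2m}$. Then $V\ge r/2$.

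\section{The Menu Mechanisms}\label{sec:mech}

Let $y_1,\dots,y_k$ be points of a metric space, not necessarily distinct.
Let $\Sigma_k$ be the simplex of lotteries on $[k]$, with vertices $e_1,\dots,e_k$.
For $\lambda\in\Sigma_k$ we write $d(x,\lambda):=\sum_j\lambda_jd(x,y_j)$.
A \emph{menu rule} is a Borel map $x\mapsto\lambda(x)\in\Sigma_k$ with finite range that is \emph{envy-free}:
\begin{equation}\label{eq:ef}
d(x,\lambda(x))\le d(x,\lambda(x'))\qquad\text{for all }x,x'.
\end{equation}
Thus each agent receives a favourite lottery from a finite menu.

In the first mechanism, the points $y_j$ are themselves probability measures.

\begin{mechanism}[Surrogate Menu Mechanism (SMM)]
Fix an algorithm $A$ with finite expected cost.
For each agent $i$, fix a partition of $\XX$ into Borel cells $B_{i,1},\dots,B_{i,k_i}$ of positive $\mu_i$-measure.
Let $\Lambda_{i,s}\in\mathcal P_1(\XX)$ be the law of $z_i^A(\vec X)$ conditional on $X_i\in B_{i,s}$.
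Fix a menu rule $\lambda_i$ for the points $\Lambda_{i,1},\dots,\Lambda_{i,k_i}$ of $(\mathcal P_1(\XX),W_1)$, write $\lambda_i(x)$ for $\lambda_i(\delta_x)$, and require that
\begin{equation}\label{eq:balance}
\EE[\lambda_i(X_i)_s]=\mu_i(B_{i,s})\qquad\text{for every }s.
\end{equation}
On reports $\vec x$, and independently for each $i$, the mechanism (i) draws a cell $S_i$ from $\lambda_i(x_i)$ and (ii) draws a surrogate $\tilde X_i$ from $\mu_i(\,\cdot\mid B_{i,S_i})$.
It returns the outcome $A(\tilde X_1,\dots,\tilde X_n)$.
\end{mechanism}

Every output of an SMM is an output of $A$, so no facility is ever overloaded.

\begin{theorem}\label{thm:smm}
Every SMM is Bayesian truthful, and a truthful agent $i$ at $x$ has interim expected cost $\sum_s\lambda_i(x)_sW_1(\delta_x,\Lambda_{i,s})$.
If $n\ge2$ and all the priors are atomless, there is a deterministic mechanism with the same two properties, whose outputs are also outputs of $A$.
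\end{theorem}

\begin{proof}
If agent $l$ reports truthfully, then $\tilde X_l\sim\mu_l$ by \eqref{eq:balance}.
The surrogates are independent.
Hence, when the others are truthful and agent $i$ reports $x'$, the point at which $i$ is served has law $\sum_s\lambda_i(x')_s\Lambda_{i,s}$.
By \eqref{eq:dirac}, its expected cost at the true position $x$ is $\sum_s\lambda_i(x')_sW_1(\delta_x,\Lambda_{i,s})$.
By \eqref{eq:ef}, this is minimized at $x'=x$.

For the second claim, notice that the law of the surrogates depends on $\vec x$ only through the tuple $(\lambda_1(x_1),\dots,\lambda_n(x_n))$, which takes finitely many values.
We can therefore generate them as $F(\lambda_1(x_1),\dots,\lambda_n(x_n),U)$, where $F$ is Borel and $U$ is uniform on $[0,1)$.

On each level set of $\lambda_l$ of positive measure, the conditional law of $X_l$ is atomless.
Some Borel map sends this law to the uniform law on $[0,1)$; on the line, the conditional distribution function modulo $1$ does so.
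Gluing these maps, and using the value $0$ on null level sets, we obtain $U_l:\XX\to[0,1)$ such that $U_l(X_l)$ is uniform and independent of $\lambda_l(X_l)$.

Now replace $U$ by $\sum_lU_l(x_l)\bmod1$.
Fix $i$ and its report.
At least one term of the sum comes from another agent, so the sum is uniform and independent of $(\lambda_l(X_l))_{l\ne i}$.
Thus the interim law of the outcome is unchanged for every agent and every report.
\end{proof}

The second mechanism is meant for i.i.d.\ agents, and it chooses the positions before seeing any report.

\begin{mechanism}[Queue Menu Mechanism (QMM)]
Fix an outcome $(\vec y,\Gamma)$, and regard $l\in[n]$ as a seat of facility $\Gamma(l)$, located at $z_l=y_{\Gamma(l)}$.
For each nonempty $T\subset[n]$, fix a menu rule $\lambda_T$ for the points $(z_l)_{l\in T}$ such that $\EE[\lambda_T(X)]$ is uniform on $T$ when $X\sim\mu$.
The agents are processed in the order $1,\dots,n$.
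If $T$ is the set of free seats at the turn of agent $i$, that agent receives a seat drawn from $\lambda_T(x_i)$.
\end{mechanism}

\begin{theorem}\label{thm:qmm}
Every QMM respects the capacities and is truthful in expectation.
\end{theorem}

\begin{proof}
Each seat is used once, so the loads are those of $\Gamma$.
The positions of the seats and the set $T$ faced by agent $i$ do not depend on its report, and later agents do not affect its seat.
For each $T$, the truthful report is optimal by \eqref{eq:ef}.
\end{proof}

\section{The Bayesian Analysis of the Menu Mechanisms}\label{sec:analysis}

\subsection{The Cost of Envy-Free Transport}

We need cheap menu rules with prescribed marginals.
We first replace the marginal constraints by Lagrange multipliers $p_j$.
These can be read as prices that the designer pays and the agents ignore.
The next lemma shows that one menu approximately optimizes the designer's cost at all positions simultaneously.

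\begin{lemma}\label{lem:price}
Let $y_1,\dots,y_k$ be points of a metric space and let $p\in\RR^k$.
There is a menu rule $\lambda$ such that, for every point $x$,
\[
d(x,\lambda(x))+p\cdot\lambda(x)\le\min_{j\in[k]}\big\{p_j+K\,d(x,y_j)\big\}.
\]
\end{lemma}

\begin{proof}
\textbf{The menu.}
Set $\gamma=1+\sqrt2$ and
\[
h(x)=\min_j\{p_j+d(x,y_j)\}.
\]
The function $h$ is $1$-Lipschitz.
For each $j$, let $a(j)$ attain the minimum in $h(y_j)$, and put
\[
D_j=d(y_j,y_{a(j)}),\qquad g_j=p_j-h(y_j)\ge0 .
\]
Since $p_{a(j)}=h(y_j)-D_j\le h(y_{a(j)})\le p_{a(j)}$, we have $g_{a(j)}=0$.
Define
\[
\lambda^j=\begin{cases}
e_j&\text{if }g_j=0,\\
(1-\theta_j)e_j+\theta_je_{a(j)},\quad\theta_j=\dfrac{g_j}{\gamma D_j},&\text{if }0<g_j<\gamma D_j,\\
e_{a(j)}&\text{otherwise.}
\end{cases}
\]
In all three cases $d(y_j,\lambda^j)\le g_j/\gamma$.
Let $\lambda(x)$ be the first of $\lambda^1,\dots,\lambda^k$ that minimizes $d(x,\cdot)$.
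This is a menu rule.
Writing $u=d(x,\lambda(x))$, we have
\begin{equation}\label{eq:u}
u\le d(x,\lambda^j)\le d(x,y_j)+g_j/\gamma\qquad\text{for every }j.
\end{equation}

\textbf{The price of the chosen lottery.}
We claim that
\begin{equation}\label{eq:claim}
p\cdot\lambda(x)\le h(x)+\sqrt2\,u .
\end{equation}
If $\lambda(x)$ is a vertex $e_a$, then $g_a=0$, and so $p_a=h(y_a)\le h(x)+u$.

Otherwise $\lambda(x)=(1-\theta)e_j+\theta e_a$, with $a=a(j)$ and $\theta=\theta_j\in(0,1)$.
Put $D=D_j$, $r=d(x,y_j)$, and $r'=d(x,y_a)$, so that $u=r+\theta(r'-r)$.
The lottery $\lambda^a=e_a$ is on the menu. Hence $u\le r'$, which gives $r\le r'$.
From $p_j=h(y_j)+\gamma\theta D$ and $p_a=h(y_j)-D$ we obtain
\[
p\cdot\lambda(x)=h(y_j)+(\sqrt2\,\theta-\gamma\theta^2)D .
\]
Let $b=\max\{0,\sqrt2\,\theta-\gamma\theta^2\}$.
Then $b\le\sqrt2\,\theta$ and $b\le\frac1{2\gamma}=\frac{\sqrt2-1}2$.
Using $h(y_j)\le h(x)+r$ and $D\le r+r'$, we get
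\begin{align*}
p\cdot\lambda(x)&\le h(x)+(1+2b)\,r+b\,(r'-r)\\
&\le h(x)+\sqrt2\,r+\sqrt2\,\theta(r'-r)=h(x)+\sqrt2\,u .
\end{align*}

\textbf{Conclusion.}
For every $j$, inequalities \eqref{eq:claim} and \eqref{eq:u} give
\[
u+p\cdot\lambda(x)\le h(x)+\gamma u\le h(y_j)+d(x,y_j)+\gamma\,d(x,y_j)+g_j=p_j+K\,d(x,y_j).\qedhere
\]
\end{proof}

\begin{theorem}[Envy-free transport]\label{thm:ef}
Let $y_1,\dots,y_k$ be points of a metric space.
Let $X$ be a random point and $S$ a random index in $[k]$, with any joint law such that $\EE\, d(X,y_S)<\infty$.
For every $\varepsilon>0$ there is a menu rule $\lambda$ with
\[
\EE[\lambda(X)_j]=\PR(S=j)\ \text{ for all }j,\qquad\text{and}\qquad\EE\, d(X,\lambda(X))\le K\,\EE\, d(X,y_S)+\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $\nu_j=\PR(S=j)$.
After discarding indices, we may assume that every $\nu_j$ is positive.
Constant maps are menu rules, and a convex combination of two menu rules is a menu rule.
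Hence
\[
C=\big\{(\EE[\lambda(X)],t):\ \lambda\text{ is a menu rule},\ t\in\RR,\ t\ge\EE\, d(X,\lambda(X))\big\}
\]
is a nonempty convex subset of the affine space $H=\{\zeta\in\RR^k:\sum_j\zeta_j=1\}\times\RR$.

Let $t_0=K\,\EE\, d(X,y_S)+\varepsilon$, and suppose that $(\nu,t_0)\notin C$.
In finite dimension, a point can be weakly separated from any convex set that does not contain it.
So there is a function $(\zeta,t)\mapsto p\cdot\zeta+\beta t$, not constant on $H$, such that
\begin{equation}\label{eq:sep}
p\cdot\zeta+\beta t\ge p\cdot\nu+\beta t_0\qquad\text{for all }(\zeta,t)\in C .
\end{equation}
Letting $t\to\infty$ shows that $\beta\ge0$.
If $\beta=0$, the constant rules $e_j$ give $p_j\ge p\cdot\nu$ for all $j$.
As every $\nu_j$ is positive, all the $p_j$ are then equal and the function is constant on $H$, which is excluded.

We may thus take $\beta=1$.
The rule that Lemma~\ref{lem:price} associates with $p$ satisfies
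\[
p\cdot\EE[\lambda(X)]+\EE\, d(X,\lambda(X))\le\EE\big[p_S+K\,d(X,y_S)\big]=p\cdot\nu+t_0-\varepsilon .
\]
This contradicts \eqref{eq:sep}.
\end{proof}

\subsection{The Bayesian Truthful Case}

We can now prove the main result. The guarantee holds for each agent separately, and relative to any algorithm.

\begin{theorem}\label{thm:main}
Let $\XX$ be a Polish metric space, let $n$, $m$, and $\vec c$ be arbitrary, and let the positions be independent with laws $\mu_i\in\mathcal P_1(\XX)$.
For every algorithm $A$ with finite expected cost and every $\varepsilon>0$, there is a Bayesian truthful mechanism $f$ such that
\begin{equation}\label{eq:agent}
\EE\, d\big(X_i,z_i^f(\vec X)\big)\le(2+\sqrt2)\,\EE\, d\big(X_i,z_i^A(\vec X)\big)+\varepsilon\qquad\text{for every }i.
\end{equation}
In particular, for every $\varepsilon>0$ some Bayesian truthful mechanism satisfies
\[
\EE[SC_f]\le(2+\sqrt2)\,\EE[SC_{opt}]+\varepsilon ,
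\]
and, if $\EE[SC_{opt}]>0$, some Bayesian truthful mechanism satisfies $B^{(n)}(f)\le2+\sqrt2+\varepsilon$.
If $n\ge2$ and the priors are atomless, these mechanisms can be taken deterministic.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/(2K+1)$ and fix $i$.
Choose a Borel map $b$ with finite range such that $\EE\, d(X_i,b(X_i))\le\eta$.
After changing $b$ on a null set, we may assume that all its level sets have positive measure.
Take them as the cells $B_{i,s}$, let $b_s$ be the value of $b$ on $B_{i,s}$, and let $S$ be the index of the cell that contains $X_i$.
By \eqref{eq:dirac} and the definition of $\Lambda_{i,s}$,
\begin{align*}
\EE W_1(\delta_{X_i},\Lambda_{i,S})&\le\eta+\sum_s\mu_i(B_{i,s})\int d(b_s,z)\,d\Lambda_{i,s}(z)\\
&=\eta+\EE\, d\big(b(X_i),z_i^A(\vec X)\big)\le2\eta+\EE\, d\big(X_i,z_i^A(\vec X)\big).
\end{align*}
Apply Theorem~\ref{thm:ef} in the metric space $(\mathcal P_1(\XX),W_1)$, with error $\eta$, to the points $\Lambda_{i,s}$ and the pair $(\delta_{X_i},S)$.
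We obtain a menu rule $\lambda_i$ that satisfies \eqref{eq:balance} and
\[
\EE\sum_s\lambda_i(X_i)_s\,W_1(\delta_{X_i},\Lambda_{i,s})\le K\,\EE\, d\big(X_i,z_i^A(\vec X)\big)+(2K+1)\eta .
\]
The rules $\lambda_1,\dots,\lambda_n$ define an SMM.
Theorem~\ref{thm:smm} gives Bayesian truthfulness, inequality \eqref{eq:agent}, and the deterministic version.
The remaining claims follow by averaging \eqref{eq:agent} over $i$, with $A$ close enough to optimal and $\varepsilon$ rescaled.
\end{proof}

The proof uses nothing about the capacities except that the outputs of $A$ are feasible.
Inequality \eqref{eq:agent} therefore holds under any feasibility constraint that does not depend on the reports, such as prescribed facility positions or lower bounds on the loads.

\subsection{Extending to Dominant Strategies}

\begin{theorem}\label{thm:tie}
Let the agents be i.i.d.\ with law $\mu\in\mathcal P_1(\XX)$, and let $n$, $m$, and $\vec c$ be arbitrary.
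For every $\varepsilon>0$ there is a QMM $f$, which is truthful in expectation, such that
\[
\EE[SC_f]\le(2+\sqrt2)\big(\EE[SC_{opt}]+\omega_n(\mu)\big)+\varepsilon .
\]
In the limit regime there are QMMs $f_n$ with $\limsup_nB^{(n)}(f_n)\le2+\sqrt2$.
If also $J(\mu)<\infty$, then $B^{(n)}(f_n)\le2+\sqrt2+O(n^{-1/2})$.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/(K+1)$.

\textbf{Choosing the seats.}
For an outcome with seats $\vec z$, set
\[
\nu_T=\frac1{|T|}\sum_{l\in T}\delta_{z_l},\qquad\Phi(\vec z)=\frac1n\sum_{k=1}^n\binom nk^{-1}\sum_{|T|=k}W_1(\mu,\nu_T).
\]
Let $A$ be within $\eta$ of the optimum on every profile, and run it on an auxiliary sample $\vec X'\sim\mu^{\otimes n}$.
For the resulting seats and every $T$,
\[
W_1(\mu,\nu_T)\le W_1\Big(\mu,\frac1{|T|}\sum_{l\in T}\delta_{X'_l}\Big)+\frac1{|T|}\sum_{l\in T}d(X'_l,z_l).
\]
The average of the last term over the sets of a given size is $SC_A(\vec X')$.
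Hence $\EE[\Phi]\le\omega_n(\mu)+\EE[SC_{opt}]+\eta$.
We fix an outcome for which $\Phi$ is at most this bound.

\textbf{Choosing the menus.}
For each $T$, apply Theorem~\ref{thm:ef} to an optimal coupling of $\mu$ with a uniformly random seat in $T$.
This gives a menu rule $\lambda_T$ with uniform marginal and $\EE\, d(X,\lambda_T(X))\le KW_1(\mu,\nu_T)+\eta$.

\textbf{The expected cost.}
The free set $T$ faced by agent $i$ is independent of $X_i$.
Conditional on $T$, the agent therefore takes a uniformly random free seat.
By induction, $T$ is uniform among the sets of size $n-i+1$.
Summing over the agents gives $\EE[SC_f]\le K\Phi(\vec z)+\eta$, which is the first claim.
The other two follow by taking $\varepsilon=1/n$ and using \eqref{eq:limit}.
\end{proof}

\section{The Optimal Truthful Ratio}\label{sec:opt}

In this section we work in the limit regime.
For a class $\mathcal C$ of mechanisms, the best ratio that can be guaranteed with $m$ facilities is
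\[
R_m(\mathcal C):=\sup_{\mu,\vec q}\ \inf_{(f_n)\subset\mathcal C}\ \limsup_{n\to\infty}B^{(n)}(f_n).
\]
Here the mechanisms may depend on $\mu$ and $\vec q$.

\begin{example}\label{ex:erm}
Let $m\ge2$, $q_j=\frac1m$, and $\mu=\frac1m\sum_{j=1}^m\mathcal N(j,s^2)$. Then $V(\mu,\vec q)\le s$.
By \cite[Corollary 1]{AZZ}, a feasible ERM places all the facilities at a single point $y$.
Its cost is thus at least $W_1(\mu,\delta_y)-W_1(\hat\mu_n,\mu)$.
By Jensen's inequality, $W_1(\mu,\delta_y)\ge\frac1m(|1-y|+|m-y|)\ge\frac12$.
So every feasible ERM has limit ratio at least $\frac1{2s}$, and $R_m(\mathrm{ERM})=\infty$.
\end{example}

\subsection{Deterministic Truthful Mechanisms}

Serial Dictatorship with fixed facility positions processes the agents in order and gives each one a nearest facility that is not full.
It is deterministic and truthful.
The following bound is the classical analysis of the greedy algorithm \cite{KP93,CFFHT}.
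We include the proof because we need it in terms of the number of facilities.

\begin{lemma}\label{lem:sd}
For $m$ facilities at fixed positions, the cost of Serial Dictatorship is at most $2^m-1$ times that of an optimal assignment to those positions.
\end{lemma}

\begin{proof}
We use induction on $m$; the case $m=1$ is trivial.
Let $O$ be the optimal total distance.
Call an agent \emph{early} if no facility is full at its turn.
Early agents get a nearest facility, so their total distance is at most $O$.

Split the facilities into unit seats, and view the optimal assignment and the assignment of the early agents as two matchings.
From each remaining agent, follow the alternating path that starts with its optimal edge.
These paths are disjoint, and they end at seats not taken by early agents.
By the triangle inequality, the remaining agents can be assigned to the free seats at total distance at most $2O$.
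If any agent remains, at most $m-1$ facilities have free seats.
The total distance is therefore at most $O+(2^{m-1}-1)\,2O=(2^m-1)O$.
\end{proof}

\begin{theorem}\label{thm:sd}
In the limit regime, for every $\mu$ and $\vec q$ there are deterministic truthful mechanisms $f_n$ with $\limsup_nB^{(n)}(f_n)\le2^m-1$.
\end{theorem}

\begin{proof}
Take an admissible $\nu$ with $W_1(\mu,\nu)\le V(\mu,\vec q)+\frac1n$, and run Serial Dictatorship at its positions.
An optimal assignment to these positions has Social Cost at most $W_1(\hat\mu_n,\nu)\le W_1(\hat\mu_n,\mu)+V(\mu,\vec q)+\frac1n$.
The claim follows from Lemma~\ref{lem:sd} and \eqref{eq:limit}.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Consider the limit regime with $m\ge2$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For every p.c.v.\ with $\sum_jq_j=1$, there is a smooth prior such that every sequence of Bayesian truthful mechanisms, possibly randomized, has $\liminf_nB^{(n)}(f_n)\ge3-\varepsilon$.
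\item[(ii)] There are a p.c.v.\ and a smooth prior such that every sequence of deterministic truthful mechanisms, or of lotteries over such mechanisms, has $\liminf_nB^{(n)}(f_n)\ge2^m-1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use one construction, with $k=2$ sites for (i) and $k=m$ sites for (ii).
Heavy clusters of agents hold the facilities near the sites, and a light cluster starts a chain of displacements.

\textbf{The instance.}
Fix $\eta\in(0,\frac12)$ and $\kappa=\eta/5$.
The sites are $t_0=-\eta$ and $t_j=2^j$ for $1\le j\le k-1$.
The intervals $I_j=[t_j-\kappa,t_j+\kappa]$ are disjoint and do not contain $1$.
The sites have weights $w_j$, chosen as follows.
For (i), let $w_0=q_1$ and $w_1=1-q_1$.
For (ii), choose positive rationals with sum $1$ such that
\begin{equation}\label{eq:weights}
\kappa w_j\ge2^{k+1}\sum_{1\le l<j}w_l\qquad\text{for }1\le j\le k-1,
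\end{equation}
and take them as the entries of $\vec q$.
In both cases there is no spare capacity, and $\nu=\sum_jw_j\delta_{t_j}$ is admissible.

For a small $\alpha\in(0,w_0)$, let $\mu^0=\nu+\alpha(\delta_1-\delta_{t_0})$.
The positions are $X_i=T_i+\alpha^2\xi_i$, where the \emph{types} $T_i\sim\mu^0$ and the standard Gaussians $\xi_i$ are all independent.
The law $\mu$ of $X_i$ is smooth, and
\begin{equation}\label{eq:V}
V(\mu,\vec q)\le W_1(\mu,\nu)\le(1+\eta)\alpha+\alpha^2 .
\end{equation}
Below, the constants in $O(\cdot)$ depend only on $\eta$ and $\vec q$.
The terms $o(1)$ vanish as $n\to\infty$ for fixed $\alpha$, uniformly over mechanisms.
We will prove that
\begin{equation}\label{eq:goal}
\EE[SC_f]\ge(1-\eta)(2^k-1)\alpha-O(\alpha^2)-o(1).
\end{equation}
Together with \eqref{eq:limit} and \eqref{eq:V}, this proves the theorem once $\eta$, and then $\alpha$, are small enough.
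In proving \eqref{eq:goal} we may assume that $\EE[SC_f]\le2^k\alpha$.

\textbf{The facilities stay near the sites.}
Let $\zeta=\frac1n\sum_i\delta_{z_i}$.
Every facility is full, so the quantile functions of $\zeta$ and $\nu$ are constant on each interval $(\frac{l-1}N,\frac lN)$, $l\in[N]$.
Let $\Delta$ be the largest distance between them on these intervals.
On the line, $W_1$ is the $L^1$ distance between quantile functions, so $\Delta\le NW_1(\zeta,\nu)$.
Therefore
\[
\EE[\Delta]\le N\big(\EE[SC_f]+\EE W_1(\hat\mu_n,\mu)+W_1(\mu,\nu)\big)=O(\alpha)+o(1).
\]
Call the outcome \emph{good} if $\Delta\le\kappa$, and denote this event by $\GG$.
In a good outcome every $z_i$ is within $\Delta$ of a site, and $\zeta(I_j)=w_j$ for all $j$.

Let $\iota$ be an independent, uniformly random agent, and write $\EE_t$ and $\PR_t$ for conditioning on $T_\iota=t$.
Put $\bar\Delta=\min\{1,\Delta/\kappa\}$, and let $n_1$ be the number of agents of type $1$.
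Since $\EE|n_1/(\alpha n)-1|=o(1)$, we have
\begin{equation}\label{eq:bad}
\PR_1(\GG^c)\le\EE_1[\bar\Delta]=\EE\Big[\bar\Delta\,\frac{n_1}{\alpha n}\Big]\le\EE[\bar\Delta]+o(1)=O(\alpha)+o(1).
\end{equation}

\textbf{Redistributing the cost.}
Let $p(z)=(1-\eta)(2^k-2^j)$ for $z\in I_j$ with $j\ge1$, and let $p(z)=0$ elsewhere.
Define the \emph{charge} of agent $i$ as
\[
\chi_i=|T_i-z_i|+\one_\GG\,\big(p(z_i)-p(T_i)\big).
\]
On $\GG$ we have $\frac1n\sum_ip(z_i)=\int p\,d\nu=\int p\,d\mu^0$.
The law of large numbers for $p(T_i)$ then gives
\begin{equation}\label{eq:charge}
\EE[SC_f]\ge\EE[\chi_\iota]-\alpha^2-o(1).
\end{equation}
The charges have the following properties.
\begin{enumerate}
\item[(a)] Always $\chi_i\ge-2^k$. Moreover, $\chi_i\ge0$ if $T_i\in\{t_0,1\}$, or if $T_i=t_j$ and $z_i\in I_j$.
\item[(b)] If $T_i=1$, the outcome is good, and $z_i\in I_1$, then $\chi_i\ge1-\kappa+(1-\eta)(2^k-2)\ge(1-\eta)(2^k-1)$.
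\item[(c)] If $T_i=t_j$ with $j\ge1$ and $z_i\notin I_j$, then $\chi_i\ge\kappa$, except possibly when $j<k-1$ and $z_i\in I_0$.
\end{enumerate}
Only (c) needs an argument.
If the outcome is not good, then $\chi_i=|t_j-z_i|>\kappa$.
If it is good and $z_i\in I_l$ with $l\ge1$, then $\chi_i\ge\eta|2^l-2^j|-\kappa\ge\kappa$.
If it is good, $z_i\in I_0$, and $j=k-1$, then $\chi_i\ge2^{k-1}+\eta-\kappa-(1-\eta)2^{k-1}\ge\kappa$.

\textbf{Proof of (i).}
Here $k=2$, so all the charges are nonnegative by (a) and (c).
An agent at $1+\alpha^2\xi$ could report $2+\alpha^2\xi$.
Integrating the corresponding Bayesian truthfulness constraint over $\xi$ and over the agents, we obtain
\[
\EE_1|1-z_\iota|\le\EE_2|1-z_\iota|+2\alpha^2\le1+\frac{\EE[SC_f]+\alpha^2}{w_1}+2\alpha^2=1+O(\alpha).
\]
On the other hand, every outcome satisfies
\[
|1-z_\iota|\ge1+\eta\,\one\{\GG,\ z_\iota\in I_0\}-\bar\Delta .
\]
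Indeed, off $\GG$ the right side is $0$, and on $\GG$ the point $z_\iota$ is within $\Delta\le\bar\Delta$ of $-\eta$ or of $2$.
With \eqref{eq:bad}, these two inequalities give $\PR_1(\GG,\ z_\iota\in I_0)=O(\alpha)+o(1)$.
Hence $\PR_1(\GG,\ z_\iota\in I_1)\ge1-O(\alpha)-o(1)$.
Now (b) and \eqref{eq:charge} yield \eqref{eq:goal}.

\textbf{Proof of (ii).}
Take $\alpha$ so small that $2^k\alpha\le\kappa w_1/2$.
Fix an agent $i$, the positions of the others, the coins of the lottery if there is one, and a value of $\xi_i$ with $\alpha^2|\xi_i|\le\kappa$.
For each type $t$, let $z^t$ and $\chi^t$ be the point of service and the charge of agent $i$ when $T_i=t$.
Let $\GG^t$ be the event that the corresponding outcome is good.
Truthfulness gives
\begin{equation}\label{eq:sp}
|t-z^t|\le|t-z^{t'}|+2\kappa\qquad\text{for all types }t,t'.
\end{equation}
We claim that
\begin{equation}\label{eq:pointwise}
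\sum_t\mu^0(\{t\})\,\chi^t\ge(1-\eta)(2^k-1)\,\alpha\,\one_{\GG^1}.
\end{equation}

Suppose first that $z^{t_j}\notin I_j$ for some $j\ge1$, and take the largest such $j$.
If $j<k-1$, then $z^{t_{j+1}}\in I_{j+1}$, and \eqref{eq:sp} gives $|t_j-z^{t_j}|\le2^j+3\kappa$.
The interval $I_0$ is at distance $2^j+4\kappa$ from $t_j$, so $z^{t_j}\notin I_0$.
Thus (c) gives $\chi^{t_j}\ge\kappa$, whether or not $j=k-1$.
By (a) and \eqref{eq:weights}, the left side of \eqref{eq:pointwise} is at least
\[
\kappa w_j-2^k\sum_{1\le l<j}w_l\ge\frac{\kappa w_j}2\ge\frac{\kappa w_1}2\ge2^k\alpha .
\]

Suppose instead that $z^{t_j}\in I_j$ for all $j\ge1$.
Then every $\chi^t$ is nonnegative, and \eqref{eq:sp} with $t'=t_1$ gives $|1-z^1|\le1+3\kappa$.
Every $I_l$ with $l\ne1$ is at distance at least $1+4\kappa$ from $1$.
So $z^1\in I_1$ on $\GG^1$, and (b) gives \eqref{eq:pointwise}.

The excluded event $\alpha^2|\xi_i|>\kappa$ has probability $O(\alpha^2)$, and the charges are at least $-2^k$ on it.
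Taking expectations in \eqref{eq:pointwise} and averaging over $i$, we get
\[
\EE[\chi_\iota]\ge(1-\eta)(2^k-1)\,\alpha\,\PR_1(\GG)-O(\alpha^2).
\]
With \eqref{eq:bad} and \eqref{eq:charge}, this proves \eqref{eq:goal}.
\end{proof}

A truthful mechanism is truthful in expectation, and a mechanism that is truthful in expectation is Bayesian truthful.
Theorems~\ref{thm:main}--\ref{thm:lower} therefore give the following.

\begin{corollary}\label{cor:table}
Let $m\ge2$.
For deterministic truthful mechanisms, and for lotteries over them, $R_m=2^m-1$.
For mechanisms that are truthful in expectation, and for deterministic or randomized Bayesian truthful mechanisms,
\[
3\le R_m\le\min\{2^m-1,\ 2+\sqrt2\}.
\]
In particular, $R_2=3$ for all these classes.
\end{corollary}

\section{Conclusion and Future Works}

We have shown that the prior-dependent limit ratio of \cite{AZZ} can be replaced by a universal constant.
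The constant holds for every number of agents under Bayesian truthfulness, and in the limit under dominant strategies with randomization.
For deterministic dominant-strategy mechanisms on the line, the best guarantee in the limit is exactly $2^m-1$.

Several questions remain open.
We have not closed the gap between $3$ and $2+\sqrt2$ for $m\ge3$.
Proving Lemma~\ref{lem:price} with the constant $3$ would close it, and Theorem~\ref{thm:lower} shows that no smaller constant is possible in that lemma.
Our mechanisms use the prior, and we make no claim about their running time.
Finally, we do not know whether similar constants exist for the $l_p$ and Maximum costs, which are also treated in \cite{AZZ}.

\end{document}
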